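\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PM}{\mathbb{P}}
\newcommand{\EM}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\card}{Card}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Quasimartingale characterizations of Banach spaces for general normalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We attach an exponent $p\in[1,2]$ to every positive nondecreasing sequence $(b_n)$ with $\sum 1/b_n=\infty$ and $\sum 1/(b_n\sqrt n)<\infty$. The tail condition which makes $(S_n/b_n)$ a quasimartingale for independent centered real summands remains sufficient in a separable Banach space if and only if the space has stable type $p$. The case $b_n=n^{1/p}$, $p<2$, is due to Hechner and Heinkel. For martingale differences, stable type is replaced by $r$-smoothability for some $r>p$ (for $r=2$ if $p=2$). We also determine exactly which tail bounds force the quasimartingale property in an arbitrary separable Banach space, for independent summands with individual bounds and for martingale differences with a common bound.
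\end{abstract}

\section{Introduction}

How much geometry does a Banach space need for a given real law of large numbers to stay true in it? The answer depends on the normalization of the sums, on the dependence between the summands and on the mode of convergence. Our aim is to answer this question for the quasimartingale form of the law of large numbers, with monotone but otherwise irregular normalizations, and with summands that are independent or are martingale differences.

We first fix the terminology. Throughout, $(\B,\|\cdot\|)$ is a nonzero real separable Banach space, and $(\eps_k)$ is a Rademacher sequence, independent of the other random variables (r.v.) under consideration. For Bochner integrable $\B$-valued r.v. $(X_k)$ we put $S_n:=X_1+\cdots+X_n$ and $\F_n:=\sigma(X_1,\ldots,X_n)$. The sequence is a martingale difference sequence (m.d.s.) if $\EM(X_n|\F_{n-1})=0$ for all $n\geq1$.

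A \emph{tail} is a function $g(t)=\PM(\xi>t)$, $t\geq0$, where $\xi$ is a nonnegative integrable r.v. We say that $(X_k)$ is \emph{dominated in mean} by $g$ if
\[
\forall n\geq1,\ \forall t\geq0,\qquad \frac1n\sum_{k=1}^n\PM(\|X_k\|>t)\leq g(t).
\]
This standard condition is weaker than $\sup_k\PM(\|X_k\|>t)\leq g(t)$.

\begin{definition}~
\begin{enumerate}
\item For $1<r\leq2$, $\B$ has Rademacher type $r$ if there is $C$ such that $\EM\|\sum\eps_ix_i\|^r\leq C\sum\|x_i\|^r$ for all finite families $(x_i)$ in $\B$.
\item For $1\leq p<2$, $\B$ has stable type $p$ if it has Rademacher type $r$ for some $r\in(p,2]$. It has stable type $2$ if it has Rademacher type $2$.
\item For $1<r\leq2$, $\B$ is $r$-smoothable if there are an equivalent norm $|\cdot|$ and a constant $C$ such that $|x+y|+|x-y|\leq2+C|y|^r$ whenever $|x|=1$.
\end{enumerate}
\end{definition}

\begin{remark}\label{facts}
This definition of stable type agrees with the usual one by \cite{MP}. We shall use three classical facts; for the first two see also \cite[Chapter 9]{LT}.
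\begin{enumerate}
\item If $1\leq p<2$ and $\B$ does not have stable type $p$, then for every $N$ there are $x_1,\ldots,x_N$ in $\B$ with $\frac12\|a\|_p\leq\|\sum a_ix_i\|\leq\|a\|_p$ for all $a\in\mathbb R^N$ \cite{MP}.
\item $\B$ has type $2$ if and only if $\EM\|\sum\gamma_ix_i\|\leq C(\sum\|x_i\|^2)^{1/2}$ for some $C$ and all finite families $(x_i)$, the $\gamma_i$ being independent standard Gaussian r.v.
\item The inequality
\begin{equation}\label{type}
\EM\|S_n\|^r\leq C\sum_{k=1}^n\EM\|X_k\|^r
\end{equation}
holds for all independent centered sequences if $\B$ has Rademacher type $r$ \cite{HJP}, and for all m.d.s. if $\B$ is $r$-smoothable \cite{Pisier}.
\end{enumerate}
\end{remark}

Our starting point is the following result, which builds on the i.i.d. case studied in \cite{HH1}.

\begin{theorem}[Hechner--Heinkel \cite{HH2}]\label{HH}
For $1<p<2$, the following are equivalent:
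\begin{enumerate}
\item $\B$ has stable type $p$.
\item $(S_n/n^{1/p})$ is a quasimartingale whenever the $X_k$ are independent, centered and satisfy $\int_0^\infty\sup_k\PM^{1/p}(\|X_k\|>t)\,dt<\infty$.
\end{enumerate}
\end{theorem}

The same paper records a version for $p=1$, under an $L\log L$ condition. Li, Qi and Rosalsky \cite{LQR1,LQR2} and Th\`anh \cite{Thanh} went on to study the series $\sum n^{-1}(\|S_n\|/n^{1/p})^q$, and Th\`anh characterized stable type $p$ by their convergence. Recently Neri \cite{Neri} characterized it by the $r$-variation of $(S_n/n^{1/p})$ for i.i.d. summands, and also studied pairwise independent ones. All these characterizations concern the normalization $n^{1/p}$ with $p<2$.

We go beyond Theorem \ref{HH} in three steps. Theorem \ref{main} shows that \emph{every} nondecreasing normalization, outside two degenerate cases, characterizes a stable type $p\in[1,2]$, and it identifies $p$. The endpoint $p=2$ is included, and i.i.d. sequences suffice as tests. Theorem \ref{indep} removes the geometric hypothesis: in any $\B$, it tells exactly which bounds on the individual tails of independent centered summands force the quasimartingale property. Theorems \ref{smooth} and \ref{dual} answer the same two questions for martingale differences, the latter for a common tail bound.

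\section{A characterization of stable type for general normalizations}

A \emph{normalization} is a positive nondecreasing sequence $(b_n)$ tending to infinity. We write
\[
w_n:=\frac1{b_n}-\frac1{b_{n+1}},\qquad H(x):=\sum_{n\geq1}w_n\min(n,x)\quad(x\geq1).
\]
Thus $H$ is the piecewise linear concave function with $H(n)=\sum_{k\leq n}1/b_k$.

\begin{definition}
The sequence $(S_n/b_n)$ is a quasimartingale if
\[
\sum_{n\geq1}\EM\left\|\EM\left(\left.\frac{S_{n+1}}{b_{n+1}}-\frac{S_n}{b_n}\right|\F_n\right)\right\|<\infty .
\]
\end{definition}

\begin{remark}
For an m.d.s. $X=(X_k)$, this series equals
\[
V(X):=\sum_{n\geq1}w_n\EM\|S_n\|.
\]
In two cases the space plays no role. If $\sum1/b_n=\sum nw_n$ is finite, then $V(X)<\infty$ for every m.d.s. dominated in mean by a tail, since $\EM\|S_n\|\leq n\EM\xi$. If $\sum1/(b_n\sqrt n)=\infty$, or equivalently $\sum w_n\sqrt n=\infty$, then $V(X)=\infty$ for every nonzero centered i.i.d. sequence, since $\inf_n\EM\|S_n\|/\sqrt n>0$.
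\end{remark}

\begin{definition}
A normalization is \emph{admissible} if $\sum1/b_n=\infty$ and $\sum1/(b_n\sqrt n)<\infty$. Its \emph{exponent} $p\in[1,2]$ is given by
\[
\frac1p:=\max\Big(1-\beta,\frac12\Big),\qquad
\beta:=\inf\Big\{\gamma\geq0:\ \sup_{s,x\geq1}\frac{H(sx)}{s^\gamma H(x)}<\infty\Big\}.
\]
\end{definition}

The number $\beta$ is the upper Matuszewska index of $H$ \cite{BGT}. For a tail $g(t)=\PM(\xi>t)$ and $1<r\leq2$, let $v_n:=\inf\{t\geq0:g(t)\leq1/n\}$ and
\[
K_r(n,g):=n\EM(\xi-v_n)_++\big(n\EM(\xi\wedge v_n)^r\big)^{1/r}.
\]
We consider the two conditions
\begin{gather}
\sum_{n\geq1}w_nK_2(n,g)<\infty,\tag{K}\label{K}\\
\int_0^\infty g(t)\,H\big(1/g(t)\big)\,dt<\infty,\tag{L}\label{L}
\end{gather}
the integrand being $0$ where $g=0$. Here is the first main result.

\begin{theorem}\label{main}
Let $(b_n)$ be an admissible normalization with exponent $p\in[1,2]$. The following are equivalent:
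\begin{enumerate}
\item $\B$ has stable type $p$.
\item $(S_n/b_n)$ is a quasimartingale for every independent centered sequence dominated in mean by a tail satisfying \eqref{K}.
\item $(S_n/b_n)$ is a quasimartingale for every centered i.i.d. sequence such that the tail of $\|X_1\|$ satisfies \eqref{K}.
\end{enumerate}
When $p<2$, conditions \eqref{K} and \eqref{L} are equivalent.
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item Condition \eqref{K} cannot be weakened. By Lemma \ref{scalar} below, it is necessary for the real summands $\eps_k\xi_k$, where the $\xi_k$ are independent with tail $g$.
\item For $b_n=n^{1/p}$, $1<p<2$, the exponent is $p$ and \eqref{L} reads $\int g^{1/p}<\infty$. This gives Theorem \ref{HH}. For $b_n=n$, \eqref{L} reads $\int g\ln(e/g)<\infty$, which is the $L\log L$ condition. More generally, an admissible normalization that is regularly varying with index $1/p$ has exponent $p$, by the theorems of Karamata and Potter \cite{BGT}.
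\item For $\alpha>1$, the normalization $b_n=\sqrt n\ln^\alpha(n+1)$ characterizes type $2$. Here \eqref{K} and \eqref{L} differ: the tail $\min(1,t^{-2})$ always satisfies \eqref{L}, but satisfies \eqref{K} only for $\alpha>3/2$.
\item The exponent is not determined by the power growth of $(b_n)$. Let $1<q<2$, $N_j=2^{j^2}$, $b_1=1$ and $b_n=N_j^{1/q}$ for $N_{j-1}<n\leq N_j$. This normalization is admissible and $b_n=n^{1/q+o(1)}$. However $H(N_j)/H(N_j/s)\to s$ for each $s\geq1$, so $\beta=1$ and $(b_n)$ characterizes type $2$.
\end{enumerate}
\end{remark}

\noindent\emph{Proof of Theorem \ref{main}.}
For $y\geq0$, $0\leq u\leq1$ and $1\leq r\leq\infty$, put
\[
\theta_r(y):=\min(y,y^{1/r}),\qquad \psi_r(u):=\sum_{n\geq1}w_n\theta_r(nu),
\]
where $\theta_\infty(y)=\min(y,1)$. Then $\psi_\infty(u)=uH(1/u)$. Admissibility says that $\psi_1(1)=\infty$ and $\psi_2(1)<\infty$. Two lemmas explain the conditions and the exponent. The first is a version of Klass's estimate \cite{Klass} for the mean absolute value of a real sum.

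\begin{lemma}\label{scalar}
Let $\xi_1,\xi_2,\ldots$ be independent nonnegative r.v. with tail $g$, and let $1<r\leq2$. Then
\begin{gather}
\int_0^\infty\theta_\infty(ng(t))\,dt\leq K_r(n,g)\leq\int_0^\infty\theta_r(ng(t))\,dt,\label{sandwich}\\
\tfrac14K_2(n,g)\leq\EM\Big|\sum_{k=1}^n\eps_k\xi_k\Big|\leq K_2(n,g).\label{klass}
\end{gather}
\end{lemma}

\begin{proof}
We have $ng>1$ on $[0,v_n)$ and $ng\leq1$ on $[v_n,\infty)$. The second interval contributes $n\EM(\xi-v_n)_+$ to both integrals in \eqref{sandwich}. Since $n\PM(\xi\geq v_n)\geq1$ and $\xi\wedge v_n=\int_0^{v_n}\one_{\{\xi>t\}}dt$, Minkowski's inequality gives
\[
v_n\leq\big(n\EM(\xi\wedge v_n)^r\big)^{1/r}\leq\int_0^{v_n}(ng(t))^{1/r}dt.
\]
This proves \eqref{sandwich}. The upper bound in \eqref{klass} follows by splitting each $\xi_k$ at $v_n$.

For the lower bound we record two facts that will be used again. First, for independent $\xi_k\geq0$ with arbitrary tails $g_k$, Jensen's inequality and $1-e^{-y}\geq\frac12\min(1,y)$ give
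\begin{equation}\label{max}
\EM\Big|\sum_{k\leq n}\eps_k\xi_k\Big|\geq\EM\max_{k\leq n}\xi_k\geq\frac12\int_0^\infty\min\Big(1,\sum_{k\leq n}g_k(t)\Big)dt.
\end{equation}
Second, let $R$ be a finite sum of independent symmetric real r.v. bounded by $v$, with $s^2:=\EM R^2\geq v^2$. Then $\EM R^4\leq3s^4+v^2s^2\leq4s^4$. H\"older's inequality $s^2\leq(\EM|R|)^{2/3}(\EM R^4)^{1/3}$ therefore yields
\begin{equation}\label{fourth}
\EM|R|\geq s/2.
\end{equation}
By \eqref{max}, the middle term of \eqref{klass} is at least half the first term of $K_2(n,g)$. By the contraction principle and \eqref{fourth} with $R=\sum\eps_k(\xi_k\wedge v_n)$, it is at least half the second.
\end{proof}

By \eqref{klass} and the contraction principle, a tail lying below one that satisfies \eqref{K} also satisfies \eqref{K}. The next lemma is a form of the classical Bari--Stechkin integral criterion for indices (see \cite[Chapter 2]{BGT}).

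\begin{lemma}\label{index}
Let $1<r\leq2$. The ratio $\psi_r/\psi_\infty$ is bounded on $(0,1]$ if and only if $r>p$.
\end{lemma}

\begin{proof}
Put $\gamma:=1-1/r$, so that $r>p$ means $\beta<\gamma$. Direct integration gives
\[
\theta_r(y)\leq\gamma\int_1^\infty\min(y,s)s^{-1-\gamma}ds\leq2\theta_r(y).
\]
Take $y=n/x$ and sum against $w_n$. We see that $\psi_r/\psi_\infty$ is bounded if and only if, for some $C$ and all $x\geq1$,
\[
F(x):=\int_x^\infty H(y)y^{-1-\gamma}dy\leq Cx^{-\gamma}H(x).
\]
This clearly holds if $\beta<\gamma$. Conversely, it says that $F(x)\leq-CxF'(x)$, whence $F(sx)\leq s^{-1/C}F(x)$ for $s\geq1$. As $H$ increases, $F(sx)\geq\gamma^{-1}(sx)^{-\gamma}H(sx)$. So $H(sx)\leq C\gamma s^{\gamma-1/C}H(x)$, and $\beta<\gamma$.
\end{proof}

Summing \eqref{sandwich} against $w_n$ and using Lemma \ref{index}, we obtain
\begin{equation}\label{equiv}
\text{for } p<r\leq2,\qquad \sum_nw_nK_r(n,g)<\infty\iff\eqref{L}.
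\end{equation}
The choice $r=2$ proves the last assertion of the theorem.

\medskip
We turn to the implication $1\Rightarrow2$. Choose $r$ such that $\B$ has Rademacher type $r$, with $r>p$ if $p<2$ and $r=2$ if $p=2$. In both cases \eqref{K} gives $\sum w_nK_r(n,g)<\infty$. As in \cite{HH2}, we truncate at $v_n$. For fixed $n$, let $X_k'$ be the radial projection of $X_k$ on the ball of radius $v_n$, and let $X_k'':=X_k-X_k'$. Then $\|X_k'\|=\|X_k\|\wedge v_n$, $\|X_k''\|=(\|X_k\|-v_n)_+$ and
\[
X_k=\big(X_k'-\EM(X_k'|\F_{k-1})\big)+\big(X_k''-\EM(X_k''|\F_{k-1})\big).
\]
The conditional expectations are constants by independence. Apply Doob's $L^r$ inequality and \eqref{type} to the first terms, and the triangle inequality to the second. Domination in mean gives
\begin{equation}\label{upper}
\EM\max_{m\leq n}\|S_m\|\leq C'\Big(\sum_{k\leq n}\EM\|X_k'\|^r\Big)^{1/r}+2\sum_{k\leq n}\EM\|X_k''\|\leq C''K_r(n,g).
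\end{equation}
Hence $V(X)<\infty$. Since $1/b_k=\sum_{n\geq k}w_n$, we even get
\[
\EM\sup_{k\geq N}\frac{\|S_k\|}{b_k}\leq C''\sum_{n\geq N}w_nK_r(n,g),
\]
so that $S_n/b_n\to0$ almost surely.

\medskip
The implication $2\Rightarrow3$ is trivial. For $3\Rightarrow1$ we prove a general statement, which will also serve in Section \ref{secmart}. Let $\CC$ be one of the following classes of $\B$-valued sequences: the centered i.i.d. sequences, the stationary m.d.s., or all m.d.s. Let $\CC_1$ consist of the $Y\in\CC$ with $\|Y_k\|\leq1$ for all $k$. Put $f_Y(m):=\EM\|Y_1+\cdots+Y_m\|$ and $f_Y(0):=0$.

\begin{proposition}\label{converse}
Let $(b_n)$ be admissible with exponent $p$. Assume one of the following:
\begin{enumerate}
\item[(a)] $p<2$, and there is $c>0$ such that for every $m_0$ some $Y\in\CC_1$ satisfies $f_Y(m)\geq cm^{1/p}$ for all $m\leq m_0$;
\item[(b)] $p=2$, and for every $L$ some $Y\in\CC_1$ satisfies $\liminf_mf_Y(m)/\sqrt m>L$.
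\end{enumerate}
Then there are $X\in\CC$ and nonnegative i.i.d. r.v. $\xi_n$, whose tail satisfies \eqref{K}, such that $\|X_n\|\leq\xi_n$ for all $n$ and $V(X)=\infty$.
\end{proposition}

\begin{proof}
Given $Y\in\CC_1$ and $u\in(0,1]$, take independent Bernoulli r.v. $\delta_n$ of mean $u$, independent of $Y$. Put $N_n:=\delta_1+\cdots+\delta_n$ and $Y^u_n:=\delta_nY_{N_n}$, with $Y_0:=0$.

The sequence $Y^u$ is again in $\CC_1$. Indeed, given $(\delta_n)$ it is $Y$ with zeros inserted, so it is an m.d.s. If $Y$ is i.i.d., then $Y^u$ has the law of $(\delta_nY_n)$. If $Y$ is stationary, so is $Y^u$, because its shift is built in the same way from the pair $((\delta_{n+1})_n,(Y_{m+\delta_1})_m)$, which has the law of $(\delta,Y)$.

We have $V(Y^u)=\sum w_n\EM f_Y(N_n)$. For $1\leq r\leq2$, H\"older's inequality and $\EM N_n^2\leq nu(1+nu)$ give
\begin{equation}\label{binom}
\EM N_n^{1/r}\geq\frac{(\EM N_n)^{2-1/r}}{(\EM N_n^2)^{1-1/r}}\geq\frac12\theta_r(nu).
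\end{equation}
We claim that no constant $C$ satisfies
\begin{equation}\label{absurd}
V(Y^u)\leq C\psi_2(u)\qquad\text{for all }Y\in\CC_1,\ u\in(0,1].
\end{equation}

Assume \eqref{absurd} and (a). Using \eqref{binom} for $n\leq m_0$ and letting $m_0\to\infty$, we get $\frac c2\psi_p\leq C\psi_2$. For $p=1$ this contradicts admissibility. For $1<p<2$, Lemma \ref{index} with $r=2$ shows that $\psi_p/\psi_\infty$ is bounded, which contradicts the same lemma with $r=p$.

Assume \eqref{absurd} and (b). Choose $Y$ and $m_1\geq1$ such that $f_Y(m)\geq8C\sqrt m$ for $m\geq m_1$. Then $f_Y(m)\geq8C(\sqrt m-\sqrt{m_1})$ for all $m\geq0$. By \eqref{binom}, $\EM f_Y(N_n)\geq2C\theta_2(nu)$ whenever $nu\geq16m_1$. By \eqref{absurd}, these indices $n$ carry at most half of the convergent series $\psi_2(u)$. Therefore
\[
\psi_2(u)\leq2\sum_{n:\ nu<16m_1}w_n\theta_2(nu)\leq8\sqrt{m_1}\,\psi_\infty(u).
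\]
Lemma \ref{index} gives $p<2$, a contradiction. The claim is proved.

We can thus choose sequences $Z^{(j)}$ of the form $Y^{u_j}$, with Bernoulli r.v. $\delta_n^{(j)}$, such that $V(Z^{(j)})\geq4^j\psi_2(u_j)$. We take these constructions independent for different $j\geq1$. Put
\[
a_j:=\frac{2^{-j}}{\psi_2(u_j)},\qquad X_n:=\sum_ja_jZ_n^{(j)},\qquad\xi_n:=\sum_ja_j\delta_n^{(j)}.
\]
By concavity $\psi_2(u)\geq u\psi_2(1)$, so $\EM\xi_n\leq1/\psi_2(1)$ and both series converge a.s. and in $L^1$. Hence $X\in\CC$, the $\xi_n$ are i.i.d., and $\|X_n\|\leq\xi_n$. Moreover
\[
\sum_nw_n\EM\Big|\sum_{k\leq n}\eps_k\xi_k\Big|\leq\sum_ja_j\sum_nw_n\theta_2(nu_j)=1,
\]
so \eqref{K} holds by \eqref{klass}. Finally, conditioning on $Z^{(j)}$ gives $V(X)\geq a_jV(Z^{(j)})\geq2^j$ for every $j$.
\end{proof}

To finish the proof of Theorem \ref{main}, suppose that $\B$ does not have stable type $p$. It suffices to check (a) or (b) for the class of centered i.i.d. sequences.

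If $p<2$, take $x_1,\ldots,x_N$ as in Remark \ref{facts}.1 with $N=m_0^2$. Let $Y_k:=\eps_kx_{I_k}$, where the $I_k$ are independent and uniform on $\{1,\ldots,N\}$. With probability at least $1/2$ the indices $I_1,\ldots,I_{m_0}$ are distinct. So (a) holds with $c=1/4$.

If $p=2$, we use a device from \cite{HJP}. By Remark \ref{facts}.2, for each $L$ there are finitely many nonzero $x_i$ with $\sum\|x_i\|^2=1$ and $\EM\|\sum\gamma_ix_i\|>L$. Let $Y_k:=\eps_kx_{I_k}/\|x_{I_k}\|$, where the $I_k$ are independent and $\PM(I_k=i)=\|x_i\|^2$. The finite dimensional central limit theorem and boundedness in $L^2$ give $f_Y(m)/\sqrt m\to\EM\|\sum\gamma_ix_i\|$. So (b) holds. \qed

\section{What happens without stable type?}

When $\B$ fails stable type $p$, some stronger condition must replace \eqref{K}. We now find it, and we allow each summand its own tail. The space enters only through the norm
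\[
T_\B(a_1,\ldots,a_n):=\sup\Big\{\EM\Big\|\sum_{i\leq n}\eps_ia_ix_i\Big\|:\ \|x_1\|,\ldots,\|x_n\|\leq1\Big\}
\]
on $\mathbb R^n$. It is permutation invariant, nondecreasing in each $|a_i|$, and at most $\sum|a_i|$. Given tails $g_1,g_2,\ldots$, put
\begin{gather*}
G_n:=g_1+\cdots+g_n,\qquad h_n(s):=\inf\{t\geq0:G_n(t)\leq s\},\\
\Gamma_n:=\int_0^\infty\min(1,G_n(t))\,dt+T_\B\big(h_n(1),\ldots,h_n(n)\big).
\end{gather*}

\begin{theorem}\label{indep}
For any $\B$, any normalization $(b_n)$ and any tails $(g_k)$, the following are equivalent:
\begin{enumerate}
\item $\sum w_n\Gamma_n<\infty$.
\item $(S_n/b_n)$ is a quasimartingale for every independent centered sequence with $\PM(\|X_k\|>t)\leq g_k(t)$ for all $k$ and $t$.
\end{enumerate}
Moreover, the supremum $\Phi_n$ of $\EM\|S_n\|$ over these sequences always satisfies $\frac14\Gamma_n\leq\Phi_n\leq22\,\Gamma_n$.
\end{theorem}

\begin{remark}~
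\begin{enumerate}
\item In $\ell_q$ or $L^q[0,1]$, $1<q\leq2$, the norm $T_\B$ is equivalent to the $\ell_q$ norm. If $g_k=g$ for all $k$, then $\Gamma_n$ is equivalent to $K_q(n,g)$, because $n\EM(\xi\wedge v_n)^q=h_n(1)^q+\int_1^nh_n(s)^qds$.
\item For example, let $1<p<2$, $\alpha\geq0$, $b_n=n^{1/p}\ln^\alpha(n+1)$ and $g_k(t)=g(t)\sim t^{-p}(\ln t)^{-\gamma}$. In a space of stable type $p$, property 2 holds exactly when $\alpha>1-\gamma/p$. In $\ell_p$ it holds exactly when $\alpha>1+(1-\gamma)_+/p$.
\item After symmetrization, the upper bound on $\Phi_n$ is, up to its constant, a case of Montgomery-Smith's estimate \cite{MS} for symmetric norms of independent r.v. We include a short proof.
\end{enumerate}
\end{remark}

\noindent\emph{Proof of Theorem \ref{indep}.}
Fix $n$ and write $G=G_n$, $h=h_n$. By right continuity, $G(h(s))\leq s$.

For the upper bound, put $\eta_k:=\|X_k\|$ and $\zeta_k:=\eta_k\wedge h(1)$. Symmetrization gives
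\[
\EM\|S_n\|\leq2\,\EM T_\B(\eta)\leq2\int_{h(1)}^\infty G(t)\,dt+2\,\EM T_\B(\zeta),
\]
and $G\leq1$ on the range of integration. For $j\geq0$, the r.v. $N_j:=\card\{k\leq n:\eta_k>h(2^j)\}$ has mean and variance at most $2^j$. Hence $R:=\sup_j2^{-j}N_j$ satisfies
\[
\EM R\leq1+\Big(\sum_{j\geq0}4^{-j}\operatorname{Var}N_j\Big)^{1/2}\leq1+\sqrt2 .
\]
The integer $L:=\lfloor4R\rfloor+1$ thus has mean at most $11$. For $i\geq2$, choosing $j$ with $i\leq2^j<2i$ gives
\[
\card\{k\leq n:\zeta_k>h(i)\}\leq2Ri\leq L(i-1).
\]
For $i=1$ this set is empty. So the $k$-th largest coordinate of $\zeta$ is at most $h(\lceil k/L\rceil)$. Splitting the ranks $k$ into residue classes modulo $L$, we get $T_\B(\zeta)\leq L\,T_\B(h(1),\ldots,h(n))$. Thus $\Phi_n\leq22\,\Gamma_n$.

For the lower bound, let $\omega_k$ be independent and uniform on $(0,1)$, and choose $Q_k\geq0$ such that $\xi_k:=Q_k(\omega_k)$ has tail $g_k$. Taking $X_k=\eps_k\xi_kx$ with $\|x\|=1$, we get $\Phi_n\geq\frac12\int\min(1,G)$ from \eqref{max}.

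Next, equip $\{1,\ldots,n\}\times(0,1)$ with the product of counting measure and Lebesgue measure. For $i\leq n$, the set $\{(k,\omega):Q_k(\omega)\geq h(i)\}$ has measure at least $i$. We may therefore choose successively disjoint sets $E_1,\ldots,E_n$ of measure $1$, with $Q_k(\omega)\geq h(i)$ on $E_i$. Given $x_1,\ldots,x_n$ in the unit ball, put
\[
X_k:=\eps_k\sum_{i\leq n}\one_{E_i}(k,\omega_k)h(i)x_i,\qquad R_i:=\sum_{k\leq n}\eps_k\one_{E_i}(k,\omega_k).
\]
The $X_k$ are independent and symmetric, $\|X_k\|\leq\xi_k$, and $S_n=\sum_iR_ih(i)x_i$. Given $(\omega_k)$, the $R_i$ are independent and symmetric. So $(R_i)$ has the law of $(\eps_i'|R_i|)$, with new independent signs $\eps_i'$. By \eqref{fourth}, $\EM|R_i|\geq1/2$. Jensen's inequality and the contraction principle now give
\[
\EM\|S_n\|\geq\frac12\,\EM\Big\|\sum_{i\leq n}\eps_i'h(i)x_i\Big\|.
\]
Hence $\Phi_n$ is at least half of each term of $\Gamma_n$.

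It remains to find a single sequence that is nearly extremal for all $n$ at once.

\begin{lemma}\label{glue}
Fix tails $(g_k)$. Consider either the independent centered sequences or the m.d.s. that satisfy $\PM(\|X_k\|>t)\leq g_k(t)$ for all $k,t$. Let $\Phi_n$ be the supremum of $\EM\|S_n\|$ over the chosen class. Then some member of the class satisfies $\EM\|S_n\|\geq\Phi_n/8$ for all $n$.
\end{lemma}

\begin{proof}
The numbers $\Phi_n$ are finite and nondecreasing, and we may assume that they are not all zero. Put $n_0:=0$ and $\Phi_0:=0$. Let $n_1$ be the first $n$ with $\Phi_n>0$. For $j\geq1$, let $n_{j+1}$ be the first $n$ with $\Phi_n\geq2\Phi_{n_j}$; if there is none, put $n_{j+1}=\infty$ and stop.

For finite $n_j$, the supremum of $\EM\|S_{n_j}-S_{n_{j-1}}\|$ is at least $\Phi_{n_j}-\Phi_{n_{j-1}}\geq\Phi_{n_j}/2$. Choose independent blocks $(X_k)_{n_{j-1}<k\leq n_j}$ attaining at least half of these suprema, and complete the sequence by zeros if needed. It belongs to the class. For $n_j\leq n<n_{j+1}$, conditioning on the $j$-th block gives $\EM\|S_n\|\geq\Phi_{n_j}/4\geq\Phi_n/8$.
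\end{proof}

By this lemma, property 2 is equivalent to $\sum w_n\Phi_n<\infty$. Theorem \ref{indep} follows. \qed

\section{What happens without independence?}\label{secmart}

For martingale differences the tail condition \eqref{K} stays the same, but the class of spaces changes.

\begin{theorem}\label{smooth}
Let $(b_n)$ be an admissible normalization with exponent $p$. The following are equivalent:
\begin{enumerate}
\item $\B$ is $r$-smoothable for some $r\in(p,2]$ if $p<2$, and $\B$ is $2$-smoothable if $p=2$.
\item $(S_n/b_n)$ is a quasimartingale for every m.d.s. dominated in mean by a tail satisfying \eqref{K}.
\end{enumerate}
When $p<2$, they are also equivalent to property 2 restricted to stationary m.d.s.
\end{theorem}

In an arbitrary space, the criterion measures how well the norm can be approximated by smooth convex functions. For a convex function $U:\B\to\mathbb R$, put
\begin{gather*}
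\err(U):=\sup_{x\in\B}\big|U(x)-\|x\|\big|,\\
\rho_U(t):=\sup_{x\in\B,\ \|y\|=t}\Big(\frac{U(x+y)+U(x-y)}2-U(x)\Big).
\end{gather*}
We only consider $U$ with $\err(U)<\infty$. By convexity, such a $U$ is $1$-Lipschitz, and $\rho_U$ is nondecreasing and $1$-Lipschitz with $\rho_U(0)=0$. For a tail $g(t)=\PM(\xi>t)$, let
\[
D_n(g):=\inf_U\big(\err(U)+n\,\EM\rho_U(\xi)\big).
\]

\begin{theorem}\label{dual}
For any $\B$, any normalization $(b_n)$ and any tail $g$, the following are equivalent:
\begin{enumerate}
\item $\sum w_nD_n(g)<\infty$.
\item $(S_n/b_n)$ is a quasimartingale for every m.d.s. with $\PM(\|X_k\|>t)\leq g(t)$ for all $k$ and $t$.
\end{enumerate}
Moreover, the supremum $\Psi_n$ of $\EM\|S_n\|$ over these sequences always satisfies $\frac14D_n(g)\leq\Psi_n\leq2D_n(g)$.
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item James \cite{James} constructed a nonreflexive space of type $2$. It has the properties of Theorem \ref{main} for every admissible normalization, and those of Theorem \ref{smooth} for none.
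\item The link between martingale inequalities and smooth norms is due to Pisier \cite{Pisier}, and Garling \cite{Garling} extended it to Orlicz moduli. Theorem \ref{dual} is a two-sided form of this link for a fixed length and a fixed tail. It does not require $\B$ to have a uniformly smooth norm.
\end{enumerate}
\end{remark}

Both proofs use the next two lemmas. Let $\sigma(m)$ be the supremum of $\EM\|d_1+\cdots+d_m\|$ over all $\B$-valued m.d.s. with $\|d_k\|\leq1$.

\begin{lemma}\label{select}
Let $(d_k)$ be an m.d.s. for a filtration $(\G_k)$. Let $(\eta_k)$ be predictable with values in $\{0,1\}$, and assume that $\nu:=\sum\eta_k$ is integrable. List the $d_k$ with $\eta_k=1$ as $e_1,\ldots,e_\nu$, and put $e_i=0$ for $i>\nu$. Fix $m\geq1$ and let $A_l:=\{\nu>lm\}$ for $l\geq0$.

Then $\sum_l\PM(A_l)\leq1+\EM\nu/m$. Each block $(e_{lm+1},\ldots,e_{lm+m})$ vanishes outside $A_l$, and is an m.d.s. under $\PM(\cdot|A_l)$ if $\PM(A_l)>0$. In particular, if $\|d_k\|\leq1$ for all $k$,
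\begin{equation}\label{selected}
\EM\Big\|\sum_k\eta_kd_k\Big\|\leq\Big(1+\frac{\EM\nu}m\Big)\sigma(m).
\end{equation}
\end{lemma}

\begin{proof}
First, $\sum_l\PM(A_l)=\EM\lceil\nu/m\rceil$. Let $\tau_i$ be the $i$-th index $k$ with $\eta_k=1$, or $\infty$ if there is none. Since $\{\tau_i=k\}\in\G_{k-1}$, each $\tau_i-1$ is a stopping time, and $(e_i)$ is an m.d.s. for the filtration $\G_i':=\G_{\tau_{i+1}-1}$. Also $A_l=\{\tau_{lm+1}<\infty\}\in\G_{lm}'$. This gives the assertion on the blocks, and \eqref{selected} follows by the triangle inequality.
\end{proof}

A \emph{dyadic martingale} is a finite sum $M=\sum d_k$ with $d_k=\eps_kx_k(\eps_1,\ldots,\eps_{k-1})$. The norms $\|d_k\|$ are then predictable. The following extremal construction goes back to Pisier \cite{Pisier}, and it is also the basis of Burkholder's method.

\begin{lemma}\label{envelope}
Let $c\geq0$ and $\rho:[0,\infty)\to[0,\infty]$, with $\rho(0)=0$. Assume that $\EM\|M\|\leq c+\sum\EM\rho(\|d_k\|)$ for all dyadic martingales. Then there is an even convex function $U$ with $\|x\|\leq U(x)\leq\|x\|+c$ and $\rho_U\leq\rho$.
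\end{lemma}

\begin{proof}
Let $U(x)$ be the supremum of $\EM\|x+M\|-\sum\EM\rho(\|d_k\|)$ over all dyadic martingales. It is even and convex, and it satisfies the two bounds. Consider a martingale whose first step is $\eps_1y$ and which then follows a nearly optimal martingale for $x+y$ or $x-y$, according to the value of $\eps_1$. It shows that $U(x)\geq\frac12(U(x+y)+U(x-y))-\rho(\|y\|)$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{smooth}.}
The proof of \eqref{upper} applies to any m.d.s. in an $r$-smoothable space. Together with \eqref{equiv}, it gives $1\Rightarrow2$.

For the converse we must produce the sequences required by Proposition \ref{converse}. We first relate $\sigma$ to smoothness. Results of this kind are in \cite{Pisier} and \cite{Wenzel}; we prove the form that we need.

\begin{lemma}\label{renorm}~
\begin{enumerate}
\item If $1<r<q\leq2$ and $\sigma(m)=O(m^{1/q})$, then $\B$ is $r$-smoothable.
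\item If $\liminf\sigma(m)/\sqrt m<\infty$, then $\B$ is $2$-smoothable.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=2$ in the second case. We first find $C>0$ such that $\EM\|M\|\leq C$ for every dyadic martingale $M=\sum_{k\leq N}d_k$ with $\sum\EM\|d_k\|^r\leq1$.

In the first case, for $j\in\mathbb Z$, let $M_j$ be the sum of the steps with $2^{j-1}<\|d_k\|\leq2^j$. Their expected number is at most $\lambda_j:=2^{-(j-1)r}$. For $j\geq1$, $\EM\|M_j\|\leq2^j\lambda_j=O(2^{j(1-r)})$. For $j\leq0$, \eqref{selected} gives $\EM\|M_j\|\leq2^{j+1}\sigma(\lceil\lambda_j\rceil)=O(2^{j(1-r/q)})$. These bounds are summable over $j$.

In the second case, fix $m$ and put $l_k:=1+\lfloor\sqrt m\,\|x_k\|\rfloor$. Generate each sign $\eps_k$ in turn by running a new simple random walk until it hits $\pm l_k$, and multiply the steps of this walk by $x_k/l_k$. This realizes $M$ as the final value of a martingale with steps of norm at most $m^{-1/2}$. Its expected duration is $\sum\EM l_k^2\leq2N+2m$. By \eqref{selected}, $\EM\|M\|\leq(3+2N/m)\sigma(m)/\sqrt m$. Letting $m\to\infty$ along a subsequence gives a bound independent of $M$.

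In both cases, homogeneity yields $\EM\|M\|\leq C+C\sum\EM\|d_k\|^r$ for all dyadic martingales. Take $U$ from Lemma \ref{envelope}, with $c=C$ and $\rho(t)=Ct^r$. The set $\{U\leq2C\}$ lies between the balls of radii $C$ and $2C$, so it is the unit ball of an equivalent norm $|\cdot|$. We have $U=2C$ on its unit sphere and $U(0)\leq C$. Convexity along rays therefore gives $|x'|\leq\max(1,U(x')/C-1)$ for every $x'$.

Let $|x|=1$, and let $\varphi$ be a subgradient of $U$ at $x$. Then $\|\varphi\|\leq1$ and $\varphi(x)\geq U(x)-U(0)\geq C$. If $\varphi(z)=0$, then $U(x-z)\geq2C$, so $U(x+z)\leq2C+2C\|z\|^r$ and $|x+z|\leq1+2\|z\|^r$. Any $y$ with $\|y\|\leq C/2$ can be written $y=ax+z$, with $\varphi(z)=0$, $|a|\leq1/2$ and $\|z\|\leq3\|y\|$. Hence
\[
|x\pm y|=(1\pm a)\Big|x\pm\frac z{1\pm a}\Big|\leq(1\pm a)\big(1+2(6\|y\|)^r\big).
\]
Adding the two inequalities gives $|x+y|+|x-y|\leq2+4(6\|y\|)^r$. For $\|y\|>C/2$, the triangle inequality gives the required estimate.
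\end{proof}

If $p=2$ and $\B$ is not $2$-smoothable, then $\sigma(m)/\sqrt m\to\infty$. Lemma \ref{glue}, with $g_k=\one_{[0,1)}$, provides an m.d.s. $Y$ bounded by $1$ with $f_Y\geq\sigma/8$. So condition (b) of Proposition \ref{converse} holds for the class of all m.d.s., and property 2 fails.

For $p<2$, the next lemma plays the role of the Maurey--Pisier theorem.

\begin{lemma}\label{stationary}
There is a universal constant $c>0$ with the following property. Let $1\leq p<2$, and suppose that $\B$ is not $r$-smoothable for any $r\in(p,2]$. Then for every $m_0$ there is a stationary m.d.s. $Y$, bounded by $1$, such that $f_Y(m)\geq cm^{1/p}$ for all $m\leq m_0$.
\end{lemma}

\begin{proof}
We may assume $m_0\geq576$. Choose $a\in[1/2,1/p)$ with $m_0^{1/p-a}\leq2$. By Lemma \ref{renorm}, $\sigma(k)/k^a$ is unbounded. So there is $N\geq m_0$ such that
\begin{equation}\label{record}
\sigma(k)\leq(k/N)^a\sigma(N)\qquad(1\leq k\leq N).
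\end{equation}
Take an m.d.s. of length $N$, bounded by $1$, whose sum has expected norm at least $\sigma(N)/2$. Put independent copies of it end to end, obtaining $(d_k)_{k\geq1}$. Let $Y_k:=d_{k+\Delta}$, with $\Delta$ independent and uniform on $\{0,\ldots,N-1\}$. Then $Y$ is a stationary m.d.s. The function $f:=f_Y$ is nondecreasing, and $0<f(m)\leq mf(1)$ for $m\geq1$. The first $2N$ terms of $Y$ contain the whole second copy, so conditioning on that copy gives $f(2N)\geq\sigma(N)/2$.

Let $576\leq m\leq m_0$ and $n:=\lceil2N/m\rceil\leq3N/m$. Cut $\{1,\ldots,mn\}$ into $n$ blocks of length $m$. In each block, mark the indices that come strictly after the first time the partial sum within the block has norm greater than $\lambda:=256f(m)$. The marks are predictable.

By Doob's weak type inequality and stationarity, a given block contains a mark with probability at most $1/256$. The expected number of marks is thus at most $k:=\lceil3N/256\rceil\leq N/64$. By \eqref{selected} and \eqref{record}, the sum of the marked terms has expected norm at most
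\[
2\sigma(k)\leq2\cdot64^{-a}\sigma(N)\leq\sigma(N)/4.
\]
The sums of the unmarked terms in the successive blocks form an m.d.s. of length $n$ bounded by $\lambda+1$. By \eqref{record}, their total has expected norm at most $(\lambda+1)\sigma(n)\leq3(\lambda+1)m^{-a}\sigma(N)$.

Since $f(mn)\geq\sigma(N)/2$, it follows that $256f(m)+1\geq m^a/12$. As $m^a\geq24$, we get $256f(m)\geq m^a/24\geq m^{1/p}/48$. For $1\leq m<576$, use $f(m)\geq f(1)\geq f(576)/576$.
\end{proof}

Thus, if $p<2$ and property 1 fails, condition (a) of Proposition \ref{converse} holds for the class of stationary m.d.s. Property 2 then fails for a stationary sequence, and Theorem \ref{smooth} is proved. \qed

\bigskip
\noindent\emph{Proof of Theorem \ref{dual}.}
By Lemma \ref{glue}, it suffices to prove the two bounds on $\Psi_n$.

For the upper bound, let $U$ be convex with $\err(U)<\infty$. Jensen's inequality gives $\EM U(S_{k-1}-X_k)\geq\EM U(S_{k-1})$. By the definition of $\rho_U$,
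\[
\EM U(S_k)\leq\EM U(S_{k-1})+2\,\EM\rho_U(\|X_k\|)\leq\EM U(S_{k-1})+2\,\EM\rho_U(\xi).
\]
Summing over $k$ gives $\EM\|S_n\|\leq2\err(U)+2n\EM\rho_U(\xi)$.

For the lower bound, assume first that $\xi$ takes finitely many values and is not a.s. zero (otherwise $D_n(g)=0$). Let $t_1<\cdots<t_J$ be its positive values, with probabilities $\pi_j>0$, and put $t_0:=0$. Consider the martingales $M=\sum d_k$ obtained by choosing at random, at time $0$, one of finitely many dyadic martingales with steps of norm at most $t_J$. Let $N_j$ be the number of $k$ with $t_{j-1}<\|d_k\|\leq t_j$. For $z\in[0,\infty)^J$, put
\[
F(z):=\sup\{\EM\|M\|:\ \EM N_j\leq z_j\text{ for all }j\}.
\]
We shall show that, for $z^0:=(n\pi_j)_j$,
\begin{equation}\label{twosteps}
D_n(g)\leq F(z^0)\leq4\Psi_n.
\end{equation}

The function $F$ is nondecreasing and $0\leq F(z)\leq\sum t_jz_j$. It is concave, thanks to the random initial choice. It therefore has a supergradient $(\lambda_j)$ at the interior point $z^0$, and $\lambda_j\geq0$. Put $c:=F(z^0)-\sum\lambda_jz_j^0$. Then $F(z)\leq c+\sum\lambda_jz_j$ for all $z$, and in particular $c\geq0$. So Lemma \ref{envelope} applies with $\rho=\lambda_j$ on $(t_{j-1},t_j]$ and $\rho=\infty$ beyond $t_J$. The resulting $U$ satisfies
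\[
\err(U)+n\EM\rho_U(\xi)\leq c+\sum_jn\pi_j\lambda_j=F(z^0).
\]
This is the first inequality in \eqref{twosteps}.

For the second, let $M$ satisfy $\EM N_j\leq n\pi_j$ for all $j$. Then $\sum_k\PM(\|d_k\|>t)\leq ng(t)$ for all $t\geq0$. We must turn this bound on the total into a bound at each time, and also control the length.

Apply Lemma \ref{select} with $\eta_k=\one_{\{d_k\neq0\}}$ and $m=n$. Since $\EM\nu\leq n$, we have $\sum_l\PM(A_l)\leq2$. Define an m.d.s. $(e_1',\ldots,e_n')$ as follows. With probability $\PM(A_l)/2$ it has the law of the $l$-th block under $\PM(\cdot|A_l)$, and with the remaining probability it is zero. Then
\[
\EM\|M\|\leq2\,\EM\Big\|\sum_{i\leq n}e_i'\Big\|,\qquad
\sum_{i\leq n}\PM(\|e_i'\|>t)=\frac12\sum_k\PM(\|d_k\|>t)\leq ng(t).
\]
Let $\Delta$ be independent and uniform on $\{0,\ldots,n-1\}$. Put $X_k:=e_{k-\Delta}'$, where $e_i':=0$ for $i\notin\{1,\ldots,n\}$. This is an m.d.s., and for every $k$
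\[
\PM(\|X_k\|>t)\leq\frac1n\sum_{i\leq n}\PM(\|e_i'\|>t)\leq g(t).
\]
Since $S_{2n}=\sum_ie_i'$, we get $\EM\|M\|\leq2\Psi_{2n}\leq4\Psi_n$. This proves \eqref{twosteps}.

For general $\xi$, take finitely valued r.v. $0\leq\xi^{(i)}\uparrow\xi$. Their tails are at most $g$, so the argument above gives convex functions $U_i$ with
\[
\err(U_i)+n\EM\rho_{U_i}(\xi^{(i)})\leq4\Psi_n.
\]
The $U_i$ are $1$-Lipschitz and uniformly bounded at $0$. As $\B$ is separable, a subsequence converges pointwise to a convex function $U$. Along it, $\err(U)\leq\liminf\err(U_i)$. Since the $\rho_{U_i}$ are $1$-Lipschitz, we also have $\rho_U(\xi)\leq\liminf\rho_{U_i}(\xi^{(i)})$. Fatou's lemma gives $D_n(g)\leq4\Psi_n$. \qed

\end{document}
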